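# Paley-Wiener Confidence Bands Below the Nyquist Rate: A Limit Law for the Typical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the width of noise-free Paley-Wiener confidence bands at a typical query point when there are fewer random samples than the Nyquist number $N$. Let the sample size be $n=(1-\varepsilon)N$, where $\varepsilon\to0$ and $\varepsilon^2N\to\infty$. For every design, the normalized power function has mean square at least $\varepsilon$. We show that, for i.i.d. uniform inputs, it is nevertheless exponentially small at almost all query points: it behaves in law as $\exp(-(W+o(1))/\varepsilon)$. The variable $W$ is $\pi$ times the value of optimally stopping a Cauchy process in a Brownian landscape. It is positive, its mean is exactly $1$, and its tail exponent is $\pi/(4G)$, where $G$ is Catalan's constant. Consequently, the minimum-norm band passes from wide to narrow at sample sizes $N-cN/\ln N$, and the threshold for its geometric mean width is $c=2$. A band that also uses the amplitude bound attains the exponent $W/\varepsilon$, and no valid confidence interval improves on it in the worst case.

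## I. Introduction

A confidence band is useful only where it is narrow. Csáji and Horváth [1] constructed simultaneous, nonasymptotic confidence bands for a bounded function with frequencies in $[-\eta,\eta]$, observed at $n$ i.i.d. uniform points of $[0,1]$. They motivate the noise-free construction by samples that are too small for the sampling theorem. The natural benchmark is the *Nyquist number* $N\doteq\eta/\pi$, and their noise-free experiment, with $n=10$ and $N\approx9.5$, is right at it. What does such a band look like at a *typical* query point if $n<N$?

Known results address other regimes. The bands are strongly uniformly consistent for fixed $\eta$ as $n\to\infty$ [2]. Sharp exponential recovery rates are available for equispaced inputs above the Nyquist rate [3]. Of order $N\ln N$ random inputs give sampling inequalities for concentrated functions [4]. At the critical density, uniqueness has been studied for the sine process and its relatives [5], [6]. Random sampling avoids aliasing in the estimation of power spectra [7], but that does not determine function values. The closest work we know is by Tucci and Whiting [8]. They used a Brownian bridge to show that the least singular value of a square random Vandermonde matrix is exponentially small in $\sqrt N$.

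In this paper, we find the limit law of the logarithmic width below the Nyquist rate. If $n=(1-\varepsilon)N$, a stretch of $\ell$ Nyquist intervals lacks $\varepsilon\ell$ samples on average, while its sample count fluctuates by $\sqrt\ell$. Stretches of length $\varepsilon^{-2}$ can thus have a surplus of order $1/\varepsilon$. We prove that these surpluses determine the function to exponential accuracy on all but a vanishing fraction of the domain. The exponent is $W/\varepsilon$, with

$$
W\doteq\pi\,\sup_\tau\,\mathbb E_X\big[B(X_\tau)-\tau\big].\tag{1}
$$

Here $B$ is a two-sided standard Brownian motion, held fixed in the expectation, $X$ is an independent Cauchy process, and $\tau$ runs over the bounded stopping times of $X$. Theorem 1 describes $W$, Theorem 2 gives finite-sample bounds for arbitrary inputs, Theorem 3 is the limit law, and Theorem 4 shows that the exponent is optimal.

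Two of our tools are adapted from earlier work. Building entire functions from least superharmonic majorants, by rounding a mass distribution, is Koosis's approach to the Beurling-Malliavin theorem [9]. The harmonic majorant in Lemma 3 follows the method of Davis [10] for conjugate functions, where the constant $\pi^2/(8G)$ also appears.

## II. Kernels and Optimal Stopping

We write $\lambda$ for the Lebesgue measure, $\operatorname{sinc}t\doteq\sin(\pi t)/(\pi t)$, and $C$ for constants that may change from line to line. Convergence in law is denoted by $\Rightarrow$.

### A. Paley-Wiener Spaces

Let $\mathcal H$ be the space of real $\mathcal L^2(\mathbb R)$ functions with Fourier transform supported in $[-\eta,\eta]$. Equivalently, these are the real, square-integrable entire functions of exponential type at most $\eta=\pi N$. The reproducing kernel is $k(z,s)=N\operatorname{sinc}(N(z-s))$, so $|f|\le\sqrt N\|f\|_{\mathcal H}$ on $\mathbb R$.

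For distinct inputs $x_1,\dots,x_n$, let $K$ be the Gram matrix and $k_x\doteq(k(x,x_j))_{j=1}^n$. The *normalized power function* $p(x)\in[0,1]$ is defined by

$$
Np^2(x)\doteq k(x,x)-k_x^{\mathrm T}K^{-1}k_x=\sup\{f^2(x):\|f\|_{\mathcal H}\le1,\ f(x_1)=\dots=f(x_n)=0\}.
$$

Put $A_x\doteq\{N(x_j-x):1\le j\le n\}$. After rescaling, $p(x)$ is the largest value of $g(0)$ over real entire functions $g$ of type at most $\pi$ that vanish on $A_x$ and have $\|g\|_2\le1$. Such functions satisfy $|g|\le1$ on $\mathbb R$.

### B. Stopping a Cauchy Process

Let $X$ be the Lévy process with $X_0=0$ and $\mathbb E_Xe^{i\omega X_s}=e^{-s|\omega|}$. Its transition operator $P_s$ is convolution with the Poisson kernel $s/(\pi(s^2+t^2))$. In particular,

$$
(P_s\ln|z-\cdot|)(t)=\ln|z+is-t|,\qquad \operatorname{Im}z\ge0.\tag{2}
$$

Stopping times are bounded unless stated otherwise. Let $\mathcal B$ be the separable Banach space of continuous functions with $b(t)=o(|t|^{3/4})$ at infinity, with norm $\|b\|\doteq\sup_t|b(t)|/(1+|t|^{3/4})$.

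We use Dynkin's formula in the following form. If $b\in\mathcal B$, $r$ is continuous and bounded below, and $P_yb-b=\int_0^yP_sr\,ds$ for all $y>0$, then optional stopping gives

$$
\mathbb E_Xb(X_\tau)-b(0)=\mathbb E_X\int_0^\tau r(X_s)\,ds.\tag{3}
$$

Define $V[b]\doteq\sup_\tau\mathbb E_X[b(X_\tau)-\tau]$. Let $V_T[b]$ be the same supremum over those $\tau$ that exceed neither $T$ nor the exit time of $X$ from $[-T,T]$. For a cost $a>0$, the *value function* is

$$
v(t)\doteq\sup_\tau\mathbb E_X[b(t+X_\tau)-a\tau],
$$

and $v_y$ denotes its version with $\tau\in\{0,y,2y,\dots\}$.

**Lemma 1.** *Let $b\in\mathcal B$ and $a>0$.*

1. *We have $|\mathbb E_Xb(X_\tau)|\le C\|b\|(1+(\mathbb E_X\tau)^{3/4})$ and $|V[b]|\le C(1+\|b\|^4)$. The functionals $V$ and $V_T$ are convex and continuous, and $V_T\uparrow V$ as $T\to\infty$.*
2. *We have $a\,v(0)=V[a\,b(\cdot/a^2)]$.*
3. *We have $v_y=\max\{b,P_yv_y-ay\}$, and $v_y\to v$ pointwise as $y\to0$. Moreover, $v$ is Borel, $v(t)=O(1+|t|^{3/4})$, $v\ge b$, and $P_sv\le v+as$ for all $s>0$.*

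*Proof.* Let $m\doteq\mathbb E_X\tau>0$ and $\beta(t)\doteq\operatorname{Re}(m-it)^{3/4}\ge\cos(3\pi/8)|t|^{3/4}$. Since

$$
P_s\beta(t)=\operatorname{Re}(m+s-it)^{3/4}\le\beta(t)+m^{-1/4}s,
$$

optional stopping gives $\mathbb E_X|X_\tau|^{3/4}\le Cm^{3/4}$. This implies the bounds in part 1 and the growth bound on $v$. As suprema of affine functionals, $V$ and $V_T$ are convex. They are locally bounded, hence continuous.

By Lévy's inequality, $\sup_{s\le T}|X_s|^{3/4}$ is integrable for every $T$. Truncating a given $\tau$ and using dominated convergence shows that $V_T\uparrow V$. Rounding $\tau$ up to a multiple of $y$ shows in the same way that $v_y\to v$.

Part 2 holds because $(a^2X_{s/a^2})$ has the law of $X$. The equation for $v_y$ is Bellman's equation, and $v_y$ is the increasing limit of the continuous finite-horizon values [11]. Iterating the equation gives $P_sv_y\le v_y+as$ for $y=s2^{-j}$. Along this sequence $v_y\uparrow v$, which completes the proof. ∎

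Since $B\in\mathcal B$ almost surely, $W=\pi V[B]$ is nonnegative and has all moments.

## III. Confidence Bands Below the Nyquist Rate

### A. Objectives

Fix $\delta_0>0$ and a risk probability $\alpha\in(0,1)$. The model class of [1] is

$$
\mathcal F\doteq\Big\{f\in\mathcal H:\ |f|\le1\text{ on }[0,1],\ \int_{\mathbb R\setminus[0,1]}f^2\,d\lambda\le\delta_0\Big\}.
$$

Given outputs $y_j=f_*(x_j)$, let $\bar f$ be the minimum-norm interpolant, and let

$$
\kappa\doteq\frac1n\sum_{j=1}^ny_j^2+\sqrt{\frac{\ln(1/\alpha)}{2n}}+\delta_0.
$$

The *minimum-norm band* $I(x)$ of [1] consists of the values $f(x)$ of all interpolants with $\|f\|_{\mathcal H}^2\le\kappa$. If it is nonempty, its width is [2]

$$
|I(x)|=2\sqrt{N(\kappa-\|\bar f\|_{\mathcal H}^2)}\;p(x).\tag{4}
$$

We also consider the *envelope band* $J(x)$, which consists of the values $f(x)$ of all interpolants $f\in\mathcal F$. It covers every $f_*\in\mathcal F$ with certainty. Our aim is to describe the widths of both bands at typical query points.

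### B. Main Assumptions

**A1.** *The inputs are i.i.d. uniform on $[0,1]$, and $y_j=f_*(x_j)$, where $f_*\in\mathcal F$ may depend on $N$.*

**A2.** *As $N\to\infty$, the deficit $\varepsilon\doteq1-n/N$ is positive, $\varepsilon\to0$, and $\varepsilon^2N\to\infty$.*

Assumption A1 is the noise-free setting of [1]. Assumption A2 says that $\sqrt N\ll N-n\ll N$. The quantity we study is

$$
Y(x)\doteq\varepsilon\ln\frac1{p(x)}.
$$

**Remark 1.** The function $N(1-p^2)$ is the diagonal of a projection kernel of rank $n$, so its integral over $\mathbb R$ is $n$. Hence every design has $\int_0^1p^2\,d\lambda\ge\varepsilon$.

Equispaced inputs $x_j=j/n$ spread this uncertainty over the whole domain. The function $z\mapsto\sin(\pi nz)\operatorname{sinc}(\varepsilon N(z-x))$ vanishes at them and has squared norm at most $1/(\varepsilon N)$. Thus $p(x)\ge\sqrt\varepsilon\,|\sin\pi nx|$. If $f_*=0$ and $\varepsilon N\ge1/\delta_0$, it also shows that $|J(x)|\ge2|\sin\pi nx|$.

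## IV. The Limit Variable

The Gaussian variables $\varphi_s\doteq(P_sB)(0)$, $s>0$, have covariances

$$
\mathbb E\varphi_r\varphi_s=\frac1\pi\int_0^\infty\frac{(1-e^{-r\omega})(1-e^{-s\omega})}{\omega^2}\,d\omega=\frac{(r+s)\ln(r+s)-r\ln r-s\ln s}{\pi}.\tag{5}
$$

### A. Computing the Mean

We obtain the mean from the derivative of an energy whose logarithmic divergence can be computed.

**Lemma 2.** *We have $\mathbb EV[B]=1/\pi$.*

*Proof.* The shifts $\theta_tB\doteq B(t+\cdot)-B(t)$ preserve the law of $B$. Hence

$$
(\mathsf Pu)(B)\doteq\int\frac{u(\theta_tB)}{\pi(1+t^2)}\,dt
$$

is a self-adjoint contraction on square-integrable functionals of $B$. The operator $D\doteq\mathrm{Id}-\mathsf P$ is bounded, positive semi-definite, and annihilates constants.

Let $w_a\doteq v_1(0)$ for the landscape $b=B$ and cost $a$. By scaling, $aw_a$ has the law of the value with cost $1$ and time step $a^2$. Lemma 1 and dominated convergence give

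$$
\|w_a\|_2\le C/a,\qquad a\,\mathbb Ew_a\to\mathbb EV[B]\quad(a\to0).
$$

Since $v_1(t)-B(t)=w_a(\theta_tB)$, Bellman's equation reads $w_a=(\mathsf Pw_a+\varphi_1-a)^+$.

Consider the concave functional

$$
\mathcal J_a(u)\doteq\mathbb E[u(\varphi_1-a)]-\tfrac12\mathbb E[uDu].
$$

Its gradient at $w_a$ is $\varphi_1-a-Dw_a$. This is nonpositive and vanishes where $w_a>0$, so $w_a$ maximizes $\mathcal J_a$ over $u\ge0$. The maximum $\Lambda(a)$ is convex in $a$, with subgradient $-\mathbb Ew_a$. Writing $\ell\doteq\ln(1/a)$, we get

$$
\Lambda(a)=\Lambda(1)+\int_a^1\mathbb Ew_s\,ds=(\mathbb EV[B]+o(1))\,\ell.\tag{6}
$$

We now estimate $\Lambda(a)$ directly. The semigroup property gives $D\varphi_s=\varphi_1-\chi_s$, where $\chi_s\doteq\varphi_{s+1}-\varphi_s$. By (5), $\mathbb E\varphi_s^2\le s$ and $\mathbb E\chi_s^2\le1/s$. Therefore, for $s\ge1$,

$$
\mathbb E[\varphi_s\varphi_1]=\frac{\ln s}{\pi}+O(1),\qquad\mathbb E[\varphi_sD\varphi_s]=\frac{\ln s}{\pi}+O(1).
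$$

For a lower bound, take $s=(a\ell)^{-2}$ and $u=(\varphi_s+1/a)^+$. The Gaussian tail bound shows that $\|u-\varphi_s-1/a\|_2$ decays faster than any power of $a$. Thus

$$
\Lambda(a)\ge\mathcal J_a(\varphi_s+1/a)-o(1)=\frac{\ln s}{2\pi}+O(1).
$$

For an upper bound, take $s=(\ell/a)^2$. Now $\|(\chi_s-a)^+\|_2$ decays faster than any power of $a$, and

$$
\begin{aligned}
\Lambda(a)&=\mathbb E[w_aD\varphi_s]-\tfrac12\mathbb E[w_aDw_a]+\mathbb E[w_a(\chi_s-a)]\\
&\le\tfrac12\mathbb E[\varphi_sD\varphi_s]+\|w_a\|_2\|(\chi_s-a)^+\|_2=\frac{\ln s}{2\pi}+O(1).
\end{aligned}
$$

Hence $\Lambda(a)=\ell/\pi+O(\ln\ell)$. Comparison with (6) proves the lemma. ∎

### B. Bounding the Tail

Let $G\doteq\sum_{j\ge0}(-1)^j/(2j+1)^2$, and let $\Gamma_\tau\doteq\mathbb E_XB(X_\tau)$ be the Gaussian reward of a fixed stopping time.

**Lemma 3.** *We have $\operatorname{Var}\Gamma_\tau\le(8G/\pi^2)\,\mathbb E_X\tau$, and*

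$$
\sup_\tau\frac{\operatorname{Var}\Gamma_\tau}{(1+\mathbb E_X\tau)^2}=\frac{2G}{\pi^2}.
$$

*Proof.* Assume $\mathbb E_X\tau>0$. Let $\nu$ be the law of $X_\tau$, and put $\psi(t)\doteq\nu((t,\infty))-\mathbb I(t<0)$. Then $\Gamma_\tau=\int\psi\,dB$ has variance $\int\psi^2d\lambda$.

In the upper half-plane, define

$$
\Phi(z)\doteq\int[\log(z-s)-\log z]\,\nu(ds).
$$

By (2) and (3), $\operatorname{Re}\Phi(z)=\mathbb E_X\int_0^\tau\operatorname{Im}z\,|z-X_s|^{-2}ds$. This is positive, and $\operatorname{Re}\Phi(iy)\le\mathbb E_X\tau/y$. The imaginary part has boundary values $\pi\psi$ almost everywhere, and

$$
|\operatorname{Im}\Phi(iy)|\le\mathbb E_X|\arctan(X_\tau/y)|=O(y^{-3/4}).
$$

With $\nu_-\doteq\nu((-\infty,0))$, the function $\Phi+i\pi\nu_-$ takes values in the half-strip $\{\xi+i\omega:\xi>0,\ 0<\omega<\pi\}$. On this half-strip, let

$$
\Psi(\xi+i\omega)\doteq\omega(\pi-\omega)-\frac8\pi\sum_{m\text{ odd}}\frac{e^{-m\xi}\sin m\omega}{m^3}.
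$$

The function $\Psi$ is bounded, has Laplacian $-2$, and vanishes at $\xi=0$. Its derivative $\partial_\xi\Psi$ is harmonic and vanishes on the long sides and at infinity. On the short side, $\partial_\xi\Psi$ has $\omega$-derivative $(4/\pi)\ln\cot(\omega/2)$, so it lies between $0$ and its value $8G/\pi$ at $\omega=\pi/2$. The maximum principle yields $0\le\Psi\le8G\xi/\pi$.

The function $H\doteq\Psi(\Phi+i\pi\nu_-)+(\operatorname{Im}\Phi)^2$ is therefore bounded, harmonic, and at least $(\operatorname{Im}\Phi)^2$. By Poisson's formula,

$$
\pi^2\int\frac{y^2\psi^2(t)}{t^2+y^2}\,dt\le\pi yH(iy)\le8G\,\mathbb E_X\tau+O(y^{-1/2}).
$$

Letting $y\to\infty$ proves the first claim. Since $m/(1+m)^2\le1/4$, the supremum is at most $2G/\pi^2$.

The exit time $\tau_*$ from $(-1,1)$ has mean $1$, and $X_{\tau_*}$ has density $1/(\pi|s|\sqrt{s^2-1})$ on $|s|>1$ [12]. In this case $|\psi(t)|=\pi^{-1}\arcsin\min\{1,1/|t|\}$, and

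$$
\int\psi^2d\lambda=\frac4{\pi^2}\int_0^{\pi/2}\frac{\omega}{\sin\omega}\,d\omega=\frac{8G}{\pi^2}.
$$

Fatou's lemma, applied to $\min\{\tau_*,T\}$ as $T\to\infty$, gives the matching lower bound. ∎

**Theorem 1.** *The distribution function $F$ of $W$ is continuous, satisfies $F(0)=0$, and is strictly increasing on $[0,\infty)$. Furthermore,*

$$
\mathbb EW=1,\qquad\lim_{u\to\infty}\frac{\ln\mathbb P(W>u)}{u}=-\frac{\pi}{4G}.
$$

*Proof.* The mean is given by Lemma 2. For the tail, put $Z\doteq\sup_\tau\Gamma_\tau/(1+\mathbb E_X\tau)$. This is finite by Lemma 1, and it reduces to a countable supremum since $\mathcal B$ is separable. Scaling gives

$$
\mathbb P(V[B]>u)=\mathbb P\Big(\sup_\tau\frac{\Gamma_\tau}{u+\mathbb E_X\tau}>1\Big)=\mathbb P(Z>\sqrt u).
$$

An almost surely finite supremum of centered Gaussian variables satisfies $\ln\mathbb P(Z>z)\sim-z^2/(2\sigma^2)$, where $\sigma^2$ is the supremum of their variances [13]. By Lemma 3, $\sigma^2=2G/\pi^2$, which gives the stated limit.

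Deterministic stopping gives $V[B]\ge\varphi_s-s$ for every $s>0$. Fix $m$, take $s_j=\gamma^j$ for $1\le j\le m$, and let $\gamma\to0$. By (5), the variables $\varphi_{s_j}/\sqrt{s_j}$ converge jointly to independent, nondegenerate, centered Gaussians. Hence $F(0)\le2^{-m}$ for every $m$.

Gaussian measures are log-concave, and centered ones charge every ball around zero [13]. As $V$ is convex and continuous with $V[0]=0$, the function $\ln F$ is finite and concave on $(0,\infty)$. It is also negative, nondecreasing, and tends to zero. It is therefore continuous and strictly increasing. ∎

## V. Interval Widths: Fixed Inputs

For a locally finite set $A\subset\mathbb R$ and a cost $a>0$, define

$$
r_A(t)\doteq\sum_{s\in A}\frac1{\pi(1+(t-s)^2)},\qquad S(A,a)\doteq\sup_\tau\mathbb E_X\int_0^\tau(r_A(X_s)-a)\,ds.
$$

Thus $S(A,a)$ is the largest expected surplus of local sampling density over $a$ that the process can collect. It increases with $A$ and decreases with $a$.

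In this section $A$ is finite. Put $Q(z)\doteq\prod_{s\in A}(z-s)$ and $q(t)\doteq\pi^{-1}\ln|Q(t+i)|\ge0$. By (2) and (3),

$$
S(A,a)=\sup_\tau\mathbb E_X[q(X_\tau)-a\tau]-q(0).\tag{7}
$$

### A. Bounding the Width from Above

**Lemma 4.** *Let $f$ be a real entire function of exponential type at most $\pi a$ that vanishes on $A$ and satisfies $|f|\le1$ on $\mathbb R$. Then $|f(0)|\le\exp(\pi a-\pi S(A,a))$.*

*Proof.* Assume $f\not\equiv0$. The function $g\doteq f/Q$ is real, entire, bounded on $\mathbb R$, and of type at most $\pi a$. By Nevanlinna's factorization [14], $\ln|g|$ is Poisson integrable and

$$
\ln|(g/\mathfrak b)(t+iy)|\le(P_y\ln|g|)(t)+\pi ay,\qquad y>0,
$$

where $\mathfrak b$ is the Blaschke product of the zeros of $g$ in the upper half-plane.

Group the conjugate zeros in the Hadamard product of $g$. The exponential factors then have moduli independent of $y$. Division by $\mathfrak b$ replaces each upper zero by its conjugate, after which every linear factor has modulus nondecreasing in $y\ge0$. Consequently,

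$$
\ln|g(t)|\le(P_y\ln|g|)(t)+\pi ay.\tag{8}
$$

The continuous function $u\doteq-\pi^{-1}P_1\ln|g|$ satisfies $u\ge q$, because $|f|\le1$. By (8), it also satisfies $P_yu\le u+ay$. Hence $u(X_s)-as$ is a supermartingale, and (7) gives $u(0)\ge q(0)+S(A,a)$. Using (8) again with $y=1$,

$$
\ln|f(0)|\le\ln|Q(i)|+\ln|g(0)|\le\pi q(0)-\pi u(0)+\pi a.\qquad∎
$$

### B. Bounding the Width from Below

For $0\notin A$, put $L(A)\doteq\ln|Q(i)/Q(0)|=\frac12\sum_{s\in A}\ln(1+s^{-2})$.

**Lemma 5.** *Let $0\notin A$ and $a,\delta\in(0,1]$. There is a real entire function $f$ of exponential type at most $\pi(a+4\delta)$ that vanishes on $A$, satisfies $|f(t)|\le(1+|t|)^{-2}$ on $\mathbb R$, and has*

$$
f(0)\ge e^{-\pi}(\delta/2)^4\exp\big(-\pi S(A,a)-L(A)\big).
$$

*Proof.* Let $v$ be the value function for $b=q$ and cost $a$. Then $v\ge q\ge0$ and $v(0)=q(0)+S(A,a)$. For $z=t+iy$ with $y>0$, set

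$$
U(z)\doteq\pi ay-\pi(P_yv)(t).
$$

By Lemma 1, $U$ is harmonic and nondecreasing in $y$. The Herglotz representation gives a positive measure $\mu$ with $\int(1+s^2)^{-1}\mu(ds)<\infty$ and

$$
\partial_yU(z)=\int\frac{y}{|z-s|^2}\,\mu(ds).
$$

There is no term linear in $y$, because $U\le\pi ay$.

Let $m$ be a distribution function of $\mu$, and round it to $\tilde m\doteq\lfloor m+1/2\rfloor$. Define the harmonic function

$$
R(z)\doteq-\int(\tilde m-m)(s)\,\partial_s\ln\frac{|z-s|}{|i-s|}\,ds.
$$

Then $R(i)=0$. For $z\ne i$, the function $s\mapsto\ln(|z-s|/|i-s|)$ has one maximum and one minimum on the circle $\mathbb R\cup\{\infty\}$. Their difference is the hyperbolic distance between $z$ and $i$. Since $|\tilde m-m|\le1/2$, this distance bounds $|R(z)|$, and so

$$
|R(t+iy)|\le2\ln(1+|t|)+\ln y,\qquad y\ge1.\tag{9}
$$

Integration by parts gives

$$
\partial_y(U+R)=\int\frac{y}{|z-s|^2}\,d\tilde m(s)=\partial_y\ln|g_0|,
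$$

where $g_0$ is the Weierstrass product of genus one whose zeros, with multiplicities, are the jumps of $\tilde m$. The harmonic function $U+R-\ln|g_0|$ does not depend on $y$, so it is affine in $t$. Multiplying $g_0$ by a real exponential, we obtain a real entire $g$ with $\ln|g|=U+R$ for $y>0$. Its product form shows that $|g(t+iy)|$ is nondecreasing in $|y|$.

Let $f_0(z)\doteq Q(z)g(z+i)$. For $y\ge0$,

$$
\ln|Q(z)|\le\ln|Q(z+2i)|=\pi(P_{1+y}q)(t)\le\pi(P_{1+y}v)(t).
$$

Together with (9), this gives

$$
|f_0(\bar z)|\le|f_0(z)|\le e^{\pi a(1+y)}(1+|t|)^2(1+y).
$$

Thus $f_0$ has type at most $\pi a$. Moreover, $U(i)\ge-\pi v(0)$, so

$$
\ln|f_0(0)|\ge\ln|Q(0)|-\pi v(0)=-L(A)-\pi S(A,a).
$$

Multiply $f_0$ by a unimodular constant to make $f_0(0)$ positive, and take

$$
f(z)\doteq e^{-\pi}\Big(\frac\delta2\operatorname{sinc}\delta z\Big)^4\,\frac{f_0(z)+\overline{f_0(\bar z)}}2.
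$$

Since $\delta|\operatorname{sinc}\delta t|\le2/(1+|t|)$, this function has all the required properties. ∎

Applying both lemmas to the extremal description of $p$ in Section II-A, we obtain the following finite-sample bounds.

**Theorem 2.** *For any distinct inputs, any query point $x$ different from them, and any $\delta\in(0,1/4)$,*

$$
\pi S(A_x,1)-\pi\;\le\;\ln\frac1{p(x)}\;\le\;\pi S(A_x,1-4\delta)+L(A_x)+4\ln\frac2\delta+\pi.
$$

## VI. Interval Widths with Random Inputs

### A. Poisson Inputs

**Lemma 6.** *Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\rho$. Suppose that $\rho\to1$, that $\gamma\doteq a-\rho>0$ tends to zero, and that $\gamma^2M\to\infty$. Then $\gamma S(\Pi,a)$ has bounded second moments, and both $\gamma S(\Pi,a)$ and $\gamma S(\Pi\cap[-M,M],a)$ converge in law to $V[B]$.*

*Proof.* Define the compensated Poisson integral

$$
h(t)\doteq\int\ell_t(s)\,(\Pi(ds)-\rho\,ds),\qquad\ell_t(s)\doteq\frac1\pi\ln\frac{|t+i-s|}{|i-s|}.
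$$

Write $d=|t-t'|$. By Plancherel's theorem,

$$
\|\ell_t-\ell_{t'}\|_2^2=\frac1{2\pi}\int e^{-2|\omega|}\frac{|e^{i\omega d}-1|^2}{\omega^2}\,d\omega\sim d\qquad(d\to\infty).
$$

For every integer $j\ge2$, we also have

$$
\|\ell_t-\ell_{t'}\|_j^j\le C_j\min\{d,d^j\}\le C_jd^{j/2}.\tag{10}
$$

The bound $C_jd$ follows by scaling, since $\ell_t-\ell_{t'}$ is the image of $\pi^{-1}\ln(|t-\cdot|/|t'-\cdot|)$ under the contraction $P_1$. The bound $C_jd^j$ follows from $\|\partial_t\ell_t\|_j\le C_j$.

Set $b_\gamma\doteq\gamma h(\cdot/\gamma^2)$. For $j\ge2$, the $j$th cumulant of a compensated Poisson integral is $\rho$ times the integral of the $j$th power of its integrand. Hence the covariances of $b_\gamma$ converge to those of $B$, and its joint cumulants of order $j\ge3$ are $O(\gamma^{j-2})$. The finite-dimensional laws therefore converge.

By (10), $\mathbb E|b_\gamma(t)-b_\gamma(t')|^j\le C_j|t-t'|^{j/2}$ for even $j$. Kolmogorov's criterion gives continuous versions, tightness on compact intervals, and $\mathbb E\sup_{|t|\le T}|b_\gamma(t)|^j\le C_jT^{j/2}$ for even $j\ge4$. Summing over dyadic scales,

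$$
\mathbb E\sup_{|t|\ge T}\big(|b_\gamma(t)|/|t|^{3/4}\big)^j\le C_jT^{-j/4}.
$$

Thus $b_\gamma\Rightarrow B$ in $\mathcal B$, and all moments of $\|b_\gamma\|$ are bounded.

By (2) and Fubini's theorem, $P_yh-h=\int_0^yP_s(r_\Pi-\rho)\,ds$ almost surely at each fixed $(t,y)$. By continuity, this holds at all $(t,y)$ simultaneously. Formula (3) and Lemma 1 now give

$$
\gamma S(\Pi,a)=\gamma\sup_\tau\mathbb E_X[h(X_\tau)-\gamma\tau]=V[b_\gamma].
$$

This proves the claims about $S(\Pi,a)$.

Finally, let $\Delta\doteq\sup_{|t|\le M/2}r_{\Pi\setminus[-M,M]}(t)$, so that $\mathbb E\Delta\le C/M=o(\gamma)$. Fix $T$. Eventually $T/\gamma^2\le M/2$. Restricting $\tau$ to be at most $T/\gamma^2$ and at most the exit time from $[-T/\gamma^2,T/\gamma^2]$, we get

$$
V_T[b_\gamma]-T\Delta/\gamma\le\gamma S(\Pi\cap[-M,M],a)\le V[b_\gamma].
$$

The two sides converge in law to $V_T[B]$ and $V[B]$. Letting $T\to\infty$ completes the proof. ∎

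### B. Uniform Inputs

We can now prove the main result.

**Theorem 3.** *Assume A1 and A2. Then $Y(x)\Rightarrow W$ for every fixed $x\in(0,1)$. Moreover, for every $u\ge0$, in probability,*

$$
\lambda\{x\in[0,1]:Y(x)\le u\}\to F(u),\qquad\int_0^1Y(x)\,dx\to1.
$$

*Proof.* Put $\zeta\doteq\max\{4\varepsilon,(\varepsilon^2N)^{-1/4}\}$ and $M\doteq\sqrt N/\varepsilon$. Then $\zeta\to0$, $\zeta\varepsilon\sqrt N\to\infty$, $M=o(N)$, and $\varepsilon^2M\to\infty$.

Extend the inputs to an infinite i.i.d. sequence. Let $n_\pm$ be Poisson variables with means $n\pm\zeta\varepsilon N$, independent of this sequence. Complete $\{Nx_j:j\le n_\pm\}$ outside $[0,N]$ to Poisson processes $\Pi_\pm$ on $\mathbb R$ with intensities $1-\varepsilon\pm\zeta\varepsilon$. Define

$$
\begin{aligned}
Z_-(x)&\doteq\pi\varepsilon\,S\big((\Pi_--Nx)\cap[-M,M],\,1+\zeta\varepsilon\big),\\
Z_+(x)&\doteq\pi\varepsilon\,S\big(\Pi_+-Nx,\,1-\zeta\varepsilon\big).
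\end{aligned}
$$

Both converge in law to $W$, by Lemma 6 with $\gamma=\varepsilon(1\pm2\zeta)$.

By Chebyshev's inequality, $n_-\le n\le n_+$ with probability tending to one. On this event, for large $N$, monotonicity of $S$ gives

$$
Z_-(x)\le\pi\varepsilon S(A_x,a)\le Z_+(x)\qquad\text{whenever }|a-1|\le\zeta\varepsilon.
$$

Two ordered sequences with the same limit law differ by $o_{\mathbb P}(1)$, as one sees from the expectations of their arctangents. Also,

$$
\mathbb EL(A_x)\le\frac12\int_{\mathbb R}\ln(1+s^{-2})\,ds=\pi.
$$

Theorem 2 with $\delta=\varepsilon^2$ therefore yields, uniformly for $|a-1|\le\zeta\varepsilon$,

$$
Y(x)=\pi\varepsilon S(A_x,a)+o_{\mathbb P}(1)=Z_-(x)+o_{\mathbb P}(1).\tag{11}
$$

In particular, $Y(x)\Rightarrow W$.

For $x\ne x'$, the variables $Z_-(x)$ and $Z_-(x')$ are eventually independent. Let $\phi$ be bounded, with at most finitely many discontinuities. By (11), the continuity of $F$ and dominated convergence, $\int_0^1\phi(Y(x))\,dx$ has mean tending to $\mathbb E\phi(W)$ and variance tending to zero. Taking an indicator for $\phi$ proves the second claim.

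The event $\{n_+\ge n\}$ is independent of the inputs. Hence, uniformly in $x$,

$$
\mathbb P(n_+\ge n)\;\mathbb E\big[(\pi\varepsilon S(A_x,1-4\varepsilon^2))^2\big]\le\mathbb EZ_+^2(x)\le C.
$$

By Theorem 2, $Y(x)$ is thus at most an $\mathcal L^2$-bounded variable plus a term tending to zero in $\mathcal L^1$, uniformly in $x$. We may therefore take $\phi(u)=\min\{u,T\}$ and let $T\to\infty$. Since $\mathbb EW=1$, the last claim follows. ∎

**Corollary 1.** *Assume A1, and suppose that $\int_{\mathbb R\setminus[0,1]}f_*^2\,d\lambda\le\delta_1$ for a fixed $\delta_1<\delta_0$. Let*

$$
n=N-(c+o(1))\frac N{\ln N},\qquad0<c<\infty.
$$

*Then, for every fixed tolerance $\vartheta>0$,*

$$
\lambda\{x\in[0,1]:|I(x)|\le\vartheta\}\to\mathbb P(W>c/2)
$$

*in probability. This limit decreases continuously and strictly from $1$ to $0$ as $c$ increases. The geometric mean width satisfies*

$$
\exp\int_0^1\ln|I(x)|\,dx=N^{\frac12-\frac1c+o_{\mathbb P}(1)},
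$$

*so it tends to zero in probability if $c<2$, and to infinity if $c>2$.*

*Proof.* Since $\|\bar f\|_{\mathcal H}\le\|f_*\|_{\mathcal H}$ and $|y_j|\le1$, Chebyshev's inequality gives

$$
\delta_0-\delta_1-o_{\mathbb P}(1)\le\kappa-\|\bar f\|_{\mathcal H}^2\le1+\delta_0+o(1).
$$

By (4), with probability tending to one, $\ln|I(x)|=\frac12\ln N-Y(x)/\varepsilon+O(1)$ uniformly in $x$. As $\varepsilon\ln N\to c$, Theorems 1 and 3 apply. ∎

### C. Optimality of the Exponent

The factor $\sqrt N$ in (4) arises because the minimum-norm band constrains only the energy of an interpolant. The amplitude bound removes this factor, and the remaining exponent cannot be improved.

**Theorem 4.** *Assume A1 and A2, and fix $x\in(0,1)$.*

1. *The envelope band satisfies $|J(x)|\le\exp(-(Y(x)-o_{\mathbb P}(1))/\varepsilon)$, where the error term does not depend on $f_*$.*
2. *Let $\tilde I$ be any interval computed from the sample such that $\mathbb P_f(f(x)\in\tilde I)\ge1-\alpha$ for all $f\in\mathcal F$. Then, for every $\vartheta>0$,*

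$$
\liminf_{N\to\infty}\ \sup_{f\in\mathcal F}\ \mathbb P_f\Big(|\tilde I|\ge e^{-(Y(x)+\vartheta)/\varepsilon}\Big)\ge1-\alpha.
$$

*Proof.* For two interpolants $f_1,f_2\in\mathcal F$, set

$$
g(t)\doteq(f_1-f_2)(x+t/N)\operatorname{sinc}(t/\sqrt N).
$$

If $x+t/N\in[0,1]$, then $|g(t)|\le2$. Otherwise $|t|\ge N\min\{x,1-x\}$, while $|f_1-f_2|\le2\sqrt{N(1+\delta_0)}$. Hence $|g|$ is bounded by a constant depending only on $x$ and $\delta_0$. Also, $g$ vanishes on $A_x$ and has type at most $\pi(1+N^{-1/2})$. Lemma 4 and (11) prove part 1.

For part 2, we use a Gaussian prior. With independent standard normal variables $\xi_j$, let

$$
f(x+t/N)\doteq\varepsilon\sum_{j\in\mathbb Z}\frac{\xi_j}{1+|j|}\operatorname{sinc}(t-j).
$$

Then $\mathbb E[N\|f\|_{\mathcal H}^2]\le3\varepsilon^2$. If $N\|f\|_{\mathcal H}^2\le1$ and $N\ge1/\delta_0$, then $f\in\mathcal F$. So the prior gives $\mathcal F$ probability at least $1-3\varepsilon^2$.

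Given the sample, $f(x)$ is Gaussian. By orthogonal projection in $\ell^2(\mathbb Z)$, its conditional standard deviation is at least

$$
\varepsilon\,g(0)\Big(\sum_j(1+|j|)^2g^2(j)\Big)^{-1/2}
$$

for every nonzero real $g\in\mathcal L^2$ of type at most $\pi$ that vanishes on $A_x$. Take $g$ from Lemma 5 with $\delta=\varepsilon^2$ and $a=1-4\varepsilon^2$. The sum is then at most $3$, so the standard deviation is at least

$$
\sigma_0\doteq\frac{e^{-\pi}}{32}\,\varepsilon^9\exp\big(-\pi S(A_x,1-4\varepsilon^2)-L(A_x)\big).
$$

An interval of length at most $\varepsilon\sigma_0$ contains $f(x)$ with conditional probability at most $\varepsilon$. Averaging the coverage guarantee over the prior gives

$$
\sup_{f\in\mathcal F}\mathbb P_f(|\tilde I|>\varepsilon\sigma_0)\ge(1-\alpha)(1-3\varepsilon^2)-\varepsilon.
$$

By (11), $-\varepsilon\ln(\varepsilon\sigma_0)=Y(x)+o_{\mathbb P}(1)$. The error term depends only on the inputs, whose law does not depend on $f$. This proves part 2. ∎

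**Remark 2.** Since $W>0$ almost surely, part 1 and Fubini's theorem show that, for every fixed $m$, the envelope band is narrower than $\varepsilon^m$ on a fraction $1-o_{\mathbb P}(1)$ of the domain. With the same number of equispaced inputs and $f_*=0$, its width is at least $1$ on two thirds of the domain, by Remark 1.

## VII. Conclusions

Slightly below the Nyquist rate, random inputs confine the unavoidable uncertainty about a band-limited function to a vanishing part of the domain. At a typical query point, the optimal worst-case width is $\exp(-(W+o(1))/\varepsilon)$ in law, with $W$ given by (1). The minimum-norm band pays an additional factor $\sqrt N$, which places its transition at $N-cN/\ln N$ samples. The results concern noise-free outputs and scalar inputs. We determined the mean and the tail exponent of $W$, but we do not have a closed form for its distribution function.
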